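# The Price of Symmetry in the Loading of Recursive Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost when a recursive (Hopfield) net without hidden neurons must store given binary patterns with symmetric weights or, more generally, as local minima of a polynomial energy. In the largest loading experiment of Chandru et al. [4], symmetry cost time but no error correction. We study the worst case. Suppose that $n$ neurons with unrestricted pairwise weights store a set of patterns with radius of direct (one-step) attraction $k\ge1$. Our results are as follows.

- An exponential separation. For $k\le n^{1/3}$ there is such a set, stored with weights $0,\pm1$, for which every polynomial having the patterns as strict local minima needs degree $\Omega(\sqrt{n/k}/\log n)$ and $2^{\Omega(\sqrt{n/k}/\log n)}$ monomials.
- A proof that degree $O(\sqrt{n/k}\log n)$ always suffices. The degree and the exponent above are therefore optimal up to logarithmic factors.
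- The price of a symmetric weight matrix. For $k$ up to a small constant times $n$, the best symmetric radius in the worst case is $\lfloor n2^{-\Theta(n^2/k^2)}\rfloor$. Thus symmetry can destroy all error correction up to a threshold $k=\Theta(n/\sqrt{\log n})$, and not beyond.
- A local learning rule that comes within one of the optimal symmetric radius of direct attraction in polynomially many updates. The symmetric perceptron rule can need exponentially many.

In this sense there are robust memories that are easy to build from asymmetric synapses and exponentially expensive to build from symmetric synapses of any order.

## 1 Introduction.

A recursive neural net updates its state $x\in\{\pm1\}^n$ by the rule $x\mapsto sgn(Wx)$. Let $w^i$ be the $i^{th}$ row of $W$, let $Y$ be a set of $p\geq 1$ patterns, and let $dist$ denote Hamming distance. The net has *radius of direct attraction* at least $k$ if

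$$y_i\,(w^i\cdot z)>0\quad\text{for all } i,\text{ all } y\in Y\text{ and all } z \text{ with } dist(y,z)\le k.$$

We write $r(Y)$ for the largest such $k$ over all $W$. We write $r_s(Y)$ for the largest over symmetric $W$ with non-negative diagonal.

Chandru, Dattasharma, Keerthi, Sancheti and Vinay [4] showed that both numbers can be computed in polynomial time. On their 900-neuron instance both were 29, although the symmetric problem took 16 days and the unrestricted one 45 minutes. They also asked for a way to enforce symmetry by local computations. Later experiments likewise found no loss from symmetry [6], and its effect on random patterns was studied in [9]. With additional neurons, symmetric nets can simulate convergent asymmetric ones [19]. Here the neurons and the patterns are fixed.

The reason for wanting symmetry is that it provides an energy function. We call a multilinear polynomial $E$ on $\{\pm1\}^n$ an *energy for* $Y$ if flipping any one bit of any pattern strictly increases $E$. A monomial of degree $d$ is a symmetric synapse joining $d$ neurons, as in higher-order and dense associative memories [1, 13]. The requirement is weak. It says nothing about the dynamics of $W$, and any memory that corrects single errors by descending a polynomial must meet it.

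(Price of Symmetry) *Given only that $r(Y)\ge k$, how large must an energy for $Y$ be, and how small can $r_s(Y)$ be?*

Sections 2 and 3 answer the first question, up to logarithmic factors in the degree, for $k\le n^{1/3}$. Section 4 answers the second, and section 5 treats local learning. The lower bounds use specially constructed patterns, and those of section 3 are exponentially numerous.

Logarithms are to base 2, and $c,C,c_1,C_0$ denote positive absolute constants. The *margin* of neuron $i$ is $\min_{y\in Y}y_i(w^i\cdot y)$. We often use the fact that a neuron tolerates $k$ errors if its margin exceeds $2k\max_j|w^i_j|$.

## 2 Attractive patterns have an energy of low degree.

We first show that a positive radius yields a large margin with bounded weights.

LEMMA 2.1. *Let $r(Y)\ge k\ge1$, let $i$ be a neuron, and let $R$ be a set of at most $k$ neurons. There is $w\in[-1,1]^n$, vanishing on $R$, with $y_i(w\cdot y)\ge k-|R|/2$ for all $y\in Y$.*

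*Proof.* Otherwise the minimax theorem gives a distribution on $Y$ for which the mean $\mu$ of $a=y_iy$ satisfies $\sum_{j\notin R}|\mu_j|<k-|R|/2$. Put $q_j=|\mu_j|/(1+|\mu_j|)$ if $a_j\mu_j>0$, and $q_j=0$ otherwise. Since $q_j\le\min(|\mu_j|,1/2)$, we have $\sum_jq_j\le k$.

So $q$ is a convex combination of $0/1$ vectors with at most $k$ ones. The vector $a'$ with $a'_j=a_j(1-2q_j)$ is then a convex combination of vectors $y_iz$ with $dist(y,z)\le k$. Hence $w^i\cdot a'>0$ for a net of radius $k$.

But if $\mu_j\neq 0$, the event $a_j\mu_j>0$ has probability $(1+|\mu_j|)/2$. It follows that $a'$ has mean zero, a contradiction. ∎

Apply the lemma with $R=\{i\}$ to obtain rows $w^i$, and put $u_i(x)=x_i(w^i\cdot x)$. At a pattern $y$, every $u_i$ lies in $[k/2,n]$. If $dist(y,z)\le\lceil k/4\rceil$ and $z_i\ne y_i$, then

$$u_i(z)\le-(k-\tfrac12)+2\cdot\tfrac{k-1}{4}=-k/2.$$

We amplify this gap with a Chebyshev polynomial $T_e$, as Klivans and Servedio [11] do for intersections of halfspaces. Let $e=\lceil\sqrt{n/k}\log 4n\rceil$ and

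$$E(x)=\sum_i T_e\Big(1+\frac{k/2-u_i(x)}{n}\Big)^2 .$$

We have $|T_e|\le1$ on $[-1,1]$, while $T_e(t)\ge\frac12(1+\sqrt{k/n})^e\ge2n$ for $t\ge1+k/n$. Hence $E(y)\le n<E(z)$. The degree of $E$ is at most $4e$, and we obtain the following.

THEOREM 2.1. *If $r(Y)\ge k\ge1$, then $Y$ has an energy of degree $O(\sqrt{n/k}\log n)$, with $2^{O(\sqrt{n/k}\log^2n)}$ monomials. Each pattern is its unique minimizer within distance $\lceil k/4\rceil$.*

For symmetric weight matrices, the standard argument of [10] gives a quadratic energy.

LEMMA 2.2. *Let $W$ be symmetric, with any diagonal, and let $E(x)=-x^tWx-2\theta\cdot x$. Suppose that $y$ is a strict fixed point of $x\mapsto sgn(Wx+\theta)$, i.e. $y_i(Wy+\theta)_i>0$ for all $i$. If the trajectory from $z\ne y$ reaches $y$, then $E(z)>E(y)$.*

*Proof.* The function $L(x,x')=-x^tWx'-\theta\cdot(x+x')$ is symmetric, and the successor of $x$ minimizes $L(x,\cdot)$. For $x=y$ the minimizer is unique. If the trajectory $z=x^0,x^1,\ldots$ first reaches $y$ at time $T$, then

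$$L(z,z)\ge L(x^0,x^1)\ge\cdots\ge L(x^{T-1},y)>L(y,y).\qquad∎$$

## 3 The smallest energy can be exponentially large.

Let $n$ be large and $1\le k\le n^{1/3}$. Put

$$D=\lfloor c\sqrt{n/k}/\log n\rfloor,\qquad g=2k+2,$$

and let $m=2^\ell$ be the least power of two with $m\ge C_0(g+D\log n)$. We first choose $C_0$ large, then $c$ small. For large $n$ we have $D\ge2$ and $m+g\le n/2$.

The net will have a *core* of $m$ neurons, split into halves $A$ and $B$. The other neurons store a *context* $h\in\mathbb Z^m$. Core neuron $i$ is held at $sgn(h_i)$ if $h_i\ne0$, and is *free* otherwise. Free neurons of $A$ follow the majority of $B$, and free neurons of $B$ oppose the majority of $A$. This is the game of matching pennies, which has no potential because its best responses cycle [16].

No pattern takes part in such a cycle. We shall show, however, that a polynomial of low degree cannot tell a context with one free neuron from a context with enough free neurons to run the cycle.

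**3.1 Hiding zeros from polynomials** We use a variant of Špalek's dual polynomial for OR [20]. The use of its exponential decay to restrict attention to inputs of small total weight follows Bun, Kothari and Thaler [2]; see also [3].

Let $\Omega=\{1\}\cup\{2j^2:1\le j\le D\}$, and for $\omega\in\Omega$ let $\sigma(\omega)=\prod_{\omega'\in\Omega\setminus\{\omega\}}\omega'/(\omega'-\omega)$. By Lagrange interpolation,

$$\sum_{\omega\in\Omega}\sigma(\omega)q(\omega)=q(0)\quad\text{whenever }\deg q\le D.\tag{3.1}$$

Evaluating the products gives $1\le\sigma(1)\le4$ and

$$|\sigma(2j^2)|=\frac{2\lambda_j}{2j^2-1},\qquad \lambda_j=\frac{D!^2}{(D-j)!\,(D+j)!}=\prod_{l=1}^j\Big(1-\frac j{D+l}\Big).$$

Here $(2D)^{-j}\le\lambda_j\le e^{-j^2/2D}$. Therefore

$$\sum_\omega|\sigma(\omega)|e^{\omega/4D}\le4e^{1/4}+\pi^2/3<9.\tag{3.2}$$

Let $K=\sum_\omega|\sigma(\omega)|$, so that $1\le K\le9$. Let $\nu$ be the probability distribution $|\sigma|/K$. We write $\mathbb E_\nu$ for expectation over independent coordinates with law $\nu$.

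LEMMA 3.1. *Let $q$ have degree at most $D$ in variables indexed by $I$, where $|I|\le m$. Then $\max_{\Omega^I}|q|\le\Lambda\,\mathbb E_\nu|q|$, where $\Lambda=(m+1)^D(2D)^{8D}$.*

*Proof.* Let $f_0=1,f_1,\ldots,f_D$ be the orthonormal polynomials of $\nu$. For $d\ge1$, each of the $d+1$ smallest points of $\Omega$ has probability at least $(2D)^{-d}/(9d^2)\ge(2D)^{-3d}$. So $|f_d|\le(2D)^{3d/2}$ at these points. Interpolating from them gives, on all of $\Omega$,

$$|f_d|\le(d+1)(2D^2)^d(2D)^{3d/2}\le(2D)^{4d}.$$

Now $q=\sum_f\mathbb E_\nu[qf]\,f$, where $f$ ranges over the products $\prod_if_{d_i}(u_i)$ with $\sum_i d_i\le D$. There are at most $(m+1)^D$ such products, and each is bounded by $(2D)^{4D}$. ∎

LEMMA 3.2. *Let $I$, with $|I|\le m$, be partitioned into four classes of size at least $m/8$. Independently in each class, choose a uniformly random subset of a prescribed size, at most $g$. Set $u_i=0$ on these subsets, and draw the other $u_i$ independently from $\nu$. If $\deg q\le D$ and $q$ is positive on $\{u\in\Omega^I:\|u\|_1\le12mD\}$, then $\mathbb E\,q(u)>0$.*

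*Proof.* For $u\in\Omega^I$ let $\rho_i=\sigma(u_i)/\nu(u_i)$. Then $\rho_i=\pm K$ and $\mathbb E_\nu\rho_i=1$. Within a class, let $\pi_j$ be the average of $\prod_{i\in J}\rho_i$ over its $j$-element subsets $J$. Let $\Pi$ be the product of the four $\pi_j$ that correspond to the prescribed sizes. Applying (3.1) to each zero coordinate gives

$$\mathbb E\,q(u)=\mathbb E_\nu[q\,\Pi],\qquad|\Pi|\le9^{4g}.$$

Call $u\in\Omega^I$ *good* if $\|u\|_1\le12mD$ and the $\rho_i$ have average at least $1/2$ in each class. By (3.2), Markov's inequality and Hoeffding's inequality, $u$ fails to be good with probability at most

$$\delta=9^me^{-3m}+4e^{-m/5184}.$$

Consider a good $u$ and a class of size $a$, and let $S\ge a/2$ be the sum of its $\rho_i$. Expanding $S\pi_j$ gives

$$(a-j)\pi_{j+1}=S\pi_j-jK^2\pi_{j-1}.$$

We have $\pi_0=1$ and $\pi_1\ge1/2$. For large $C_0$ we also have $g\le a/(16K^2)$. If $j<g$ and $\pi_j\ge\pi_{j-1}/4>0$, the right side is at least $a\pi_j/4$, so $\pi_{j+1}\ge\pi_j/4$. By induction, $\Pi\ge4^{-4g}$ at every good $u$.

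Since $q$ is positive at good points, Lemma 3.1 yields

$$\mathbb E_\nu[q\,\Pi]\ge\big(4^{-4g}-2\cdot9^{4g}\delta\Lambda\big)\,\mathbb E_\nu|q|.$$

This is positive for large $C_0$, because $\log\Lambda=O(D\log n)$. ∎

**3.2 Storing the context** Each $h_i$ must be readable exactly with bounded weights. Unary notation would take about $m^2D$ bits. We save nearly a factor $m$ by running a fast Hadamard transform, with rounding errors whose low moments reveal nothing.

LEMMA 3.3. *Let $N=4mD(\ell+6)$. There is a matrix $M\in\{0,\pm1\}^{m\times N}$ and, for each $h\in\mathbb Z^m$ with $\|h\|_1\le12mD$, a random string $\xi\in\{\pm1\}^N$ with the following properties.*

*(i) $M\xi=2h$ always.*

*(ii) If $P$ has degree at most $D$, then $\mathbb E\,P(\xi)$ agrees with a polynomial of degree at most $D$ in $h$.*

*Proof.* Write $\mathbb R^m=(\mathbb R^2)^{\otimes\ell}$, and let $B_t$ act as $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ on the $t^{th}$ factor. Then $B_t^2=2I$, and products of distinct $B_t$ have entries $0,\pm1$. Generate $\xi$ as follows.

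0. Set $v^0=h$ and $U=(12+\ell)D$.

1. For $t=1,\ldots,\ell$, do the following. Independently for each $i$, output $2D$ uniform bits, conditioned on their half-sum $\eta^t_i$ having the parity of $v^{t-1}_i$. Then set $v^t=B_t(v^{t-1}-\eta^t)/2$, an integer vector.

2. Independently for each $i$, output a uniform string of $2U$ bits with half-sum $v^\ell_i$.

The map $B_t/2$ does not increase the maximum norm. Hence $\|v^\ell\|_\infty\le\|h\|_1/m+\ell D\le U$, and step 2 is possible. Exactly $N$ bits are output. From $v^{t-1}=\eta^t+B_tv^t$ we get

$$h=\sum_{t=1}^\ell B_1\cdots B_{t-1}\eta^t+B_1\cdots B_\ell\,v^\ell,$$

which defines $M$ and proves (i).

For (ii) we average in reverse order. In step 2, the mean of a product of $s$ distinct bits of one string is a polynomial of degree at most $s$ in its half-sum [15]. So averaging leaves a polynomial of degree at most $D$ in $v^\ell$ and the earlier bits.

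Suppose we have such a polynomial in $v^t$ and the bits of rounds $1,\ldots,t$. Substitute the linear expression for $v^t$. Each monomial now contains at most $D$ bits of round $t$. These are independent and uniform, whatever the prescribed parities. Averaging over them leaves a polynomial of degree at most $D$ in $v^{t-1}$ and the earlier bits. We end with a polynomial in $v^0=h$. ∎

To pass from degree to the number of monomials we use a random restriction, in the spirit of Krause and Pudlák [12]. Ours must keep the stored bit linearly readable. Replace each bit $\xi_l$ by an *octet*, consisting of the quadruples

$$(\xi_l,\ a,\ -a,\ b)\qquad\text{and}\qquad(-b,\ -b,\ a',\ -a').$$

Here $a,a',b$ are independent uniform signs, private to the octet. Each quadruple may be written in any order, and the pair of orders is the *mode* of the octet. Twice the sum of the first quadruple plus the sum of the second is always $2\xi_l$.

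LEMMA 3.4. *Consider a collection of monomials in the $8N$ octet bits, fewer than $2^D$ of which have degree above $D$. There is a choice of modes for which each of them, averaged over the private signs, has degree at most $D$ in $\xi$.*

*Proof.* The product of a set $T$ of positions in one octet has average $0$, $\pm1$ or $\pm\xi_l$. If $T$ is empty or is exactly the second quadruple, the product is constant. Call every other $T$ *active*.

Choose the modes uniformly and independently. If $T$ contains some but not all of a quadruple, then with probability at least $1/2$ it contains exactly one member of that quadruple's pair $\pm a$ or $\pm a'$. The average is then zero. Any other active $T$ has product $\pm\xi_lb$, whose average is always zero.

So a monomial that is active in more than $D$ octets survives with probability less than $2^{-D}$. By the union bound, some choice of modes kills all such monomials. ∎

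**3.3 The net and its patterns** Store each bit of a first quadruple in a block of $2g$ equal neurons, and each bit of a second quadruple in a block of $g$. The $12g$ neurons of octet $l$ then sum to $2g\xi_l$. The number of these neurons is

$$12gN=O\big(k(k+D\log n)D\log n\big)=O\big(c\,k^{3/2}\sqrt n+c^2n\big),$$

which is at most $n/2$ for small $c$. The core takes $m$ neurons. The remaining neurons, at least $g$ in number, form one more block and equal $+1$ in every pattern.

For a core state $x$, let $S_A$ and $S_B$ be its sums over the two halves. Put $\tau_i=S_B$ for $i\in A$ and $\tau_i=-S_A$ for $i\in B$. Call $(x,h)$ *consistent* if $\|h\|_1\le12mD$, $|S_A|\le g$, $|S_B|\le g$, and each core neuron $i$ satisfies

$$x_ih_i>0\qquad\text{or}\qquad(h_i=0\text{ and }x_i\tau_i=g).$$

The set $Y$ consists of all states obtained from a consistent $(x,h)$, a string $\xi$ with $M\xi=2h$, and any modes and private signs.

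A neuron in a block receives weight 1 from every other neuron of its block. Its margin is at least $g-1>2k$. Core neuron $i$ receives weight $M_{il}$ from each neuron of octet $l$. It also receives weight $+1$ from each neuron of $B$ if $i\in A$, and weight $-1$ from each neuron of $A$ if $i\in B$. Its potential at a pattern is $4gh_i+\tau_i$, so its margin is at least $g>2k$. The net therefore has radius of direct attraction at least $k$.

**3.4 The cycle** Suppose that $E$ is an energy for $Y$ with fewer than $2^D$ monomials of degree above $D$. Identify the variables within each block, set the last block to $+1$, and fix the modes by Lemma 3.4. Average first over the private signs and then over the string $\xi$ of Lemma 3.3.

For each core state $x$ this gives a polynomial $G(x,h)$ of degree at most $D$ in $h$. If $(x,h)$ is consistent, every state in the average is a pattern. Writing $x^{(i)}$ for $x$ with bit $i$ flipped, we conclude that

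$$G(x^{(i)},h)>G(x,h)\quad\text{for all consistent }(x,h)\text{ and all core neurons }i.\tag{3.3}$$

Now assign roles uniformly at random, independently in $A$ and $B$. Each half gets an ordered list of $g$ *pivots*. Its other neurons are divided equally into positive and negative *anchors*, with $m/4-g/2\ge m/8$ of each sign. At an anchor $j$, let $x_j$ be its sign and let $h_j=x_ju_j$, where the $u_j$ are independent with law $\nu$. At a pivot let $h_j=0$.

For $0\le\alpha,\beta\le g$, set the first $\alpha$ pivots of $A$ and the first $\beta$ pivots of $B$ to $+1$, and the other pivots to $-1$. Then $S_A=2\alpha-g$ and $S_B=2\beta-g$. Define $F(\alpha,\beta)=\mathbb E\,G(x,h)$.

A unit change in $\alpha$ or $\beta$ flips one pivot $i$. We claim that it strictly increases $F$ if $x_i\tau_i=g$ before the flip. Condition on $x$ and on the identity of $i$. Split the other core neurons into four classes, by their half and their sign in $x$. The other pivots form independent uniform subsets of these classes, of fixed sizes at most $g$. Put

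$$q(u)=G(x^{(i)},h)-G(x,h),\qquad h_i=0,\quad h_j=x_ju_j\ \ (j\ne i).$$

If all $u_j$ lie in $\Omega$ and $\|u\|_1\le12mD$, then $(x,h)$ is consistent, and $q(u)>0$ by (3.3). Lemma 3.2 gives $\mathbb E\,q(u)>0$, which proves the claim.

Applying the claim along the four sides of the square, we get

$$F(0,0)<F(g,0)<F(g,g)<F(0,g)<F(0,0).$$

This contradiction establishes our main result.

THEOREM 3.1. *There is $c>0$ such that the following holds for all sufficiently large $n$ and all $1\le k\le n^{1/3}$, with $D=\lfloor c\sqrt{n/k}/\log n\rfloor$. Some set $Y\subset\{\pm1\}^n$ has radius of direct attraction at least $k$ under a zero-diagonal matrix with entries $0,\pm1$, while every energy for $Y$ has at least $2^D$ monomials of degree greater than $D$.*

Notes:

(i) No assumption is made on the coefficients of the energy or on its other local minima.

(ii) The theorem counts synapses. It does not bound circuit size, since the energy of Theorem 2.1 has a small arithmetic circuit.

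## 4 The price of a symmetric weight matrix.

We now return to pairwise weights, where we can treat radii up to a constant fraction of $n$.

**4.1 Making a net symmetric** We combine a regularized projection rule [17] with iterated removal of outliers, as in [7].

LEMMA 4.1. *If $r(Y)\ge k$ and $s$ is a positive integer with $5ps\ln(1+n/s)\le k$, then $r_s(Y)\ge s$.*

*Proof.* Since $k\le n$, the hypothesis forces $s<n/2$, and hence $k>4s$. Let $v_j\in\{\pm1\}^p$ list the values of neuron $j$ in the patterns. For a set $S$ of neurons let $G=sI+\sum_{j\in S}v_jv_j^t$.

Start with all neurons in $S$. While some $j\in S$ has $v_j^tG^{-1}v_j>1/(5s)$, remove it. Each removal multiplies $\det G$ by $1-v_j^tG^{-1}v_j<e^{-1/(5s)}$. The determinant is initially at most $(s+n)^p$ and is always at least $s^p$. So the removed set $R$ has size at most $5ps\ln(1+n/s)\le k$.

For $i,j$ in the final $S$, put $w^i_j=v_i^tG^{-1}v_j$. This matrix is symmetric with non-negative diagonal, and $|w^i_j|\le1/(5s)$. If $e_y\in\mathbb R^p$ is the unit vector of the pattern $y$, then

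$$\sum_{j\in S}w^i_jy_j=v_i^tG^{-1}(G-sI)e_y=y_i-s\,v_i^tG^{-1}e_y.$$

By the Cauchy–Schwarz inequality, the last term is at most $1/\sqrt5$ in absolute value. The margin therefore exceeds $2/5$, and the neurons of $S$ tolerate $s$ errors.

For $i\in R$, take the vector of Lemma 2.1, which vanishes on $R$ and has margin at least $k/2>2s$. Use $\epsilon$ times this vector as both row $i$ and column $i$. For small $\epsilon>0$ the strict inequalities for $S$ are preserved. ∎

LEMMA 4.2. *If $r(Y)\ge k\ge1$, then $\log p=O(n^2/k^2)$.*

*Proof.* We use Sudakov's inequality [14]. It states that if $\zeta$ is a standard Gaussian vector and the finite set $V$ has pairwise Euclidean distances at least $\Delta$, then $\mathbb E\max_{v\in V}\zeta\cdot v\ge c\Delta\sqrt{\ln|V|}$.

By Lemma 2.1 there is a matrix $W$ with entries in $[-1,1]$ and margins at least $k$. Thus $\|W(y-y')\|_2\ge2k\sqrt{dist(y,y')}$ for any two patterns. Fix $y^0\in Y$ and a real $s\in[1,n]$. Let $Z$ be a maximal set of patterns within distance $s$ of $y^0$ whose pairwise distances exceed $s/2$.

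Each coordinate of $X=W^t\zeta$ has variance at most $n$. With $b=\sqrt{2n\ln(2n/s)}$, the Gaussian tail bound gives

$$\mathbb E\max_{y\in Z}X\cdot(y-y^0)\le2sb+2\sum_j\mathbb E(|X_j|-b)_+=O(sb).$$

Sudakov's inequality with $\Delta=k\sqrt s$ now gives $\ln|Z|=O\big((ns/k^2)\ln(2n/s)\big)$.

The balls of radius $s/2$ about $Z$ cover the patterns in the original ball. Repeat for $s=n,n/2,\ldots$ until the radius is below 1. The resulting bounds sum to $O(n^2/k^2)$. ∎

Since $\ln(1+t)\le\sqrt t$, Lemma 4.1 applies to every positive integer $s\le k^2/(25p^2n)$. Lemma 4.2 then gives the following.

THEOREM 4.1. *There is $C$ such that $r(Y)\ge k\ge1$ implies $r_s(Y)\ge\lfloor n2^{-Cn^2/k^2}\rfloor$.*

**4.2 A matching example** We need many robust states to serve as addresses. They come from a pigeonhole argument of the kind used in discrepancy theory [21]. Let $Q=2\cdot24^4$.

LEMMA 4.3. *Let $d$ be a power of two and $g$ a positive integer. Some net on $8Qdg$ neurons, with weights in $[-1,1]$, stores $2^d$ states with margins at least $g\sqrt d/2$. These states have pairwise distances at least $3dg$, and half of the neurons equal $+1$ in all of them.*

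*Proof.* Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix, with entries $\pm1/\sqrt d$. For $v\in\{1,\ldots,Q\}^d$, let $v'$ be a nearest integer vector to $Hv$, and let $e=Hv-v'$.

Each of $\lfloor Hv/Q\rfloor$, $\lfloor4e\rfloor$ and $\lfloor4He\rfloor$ is an integer vector of $\ell_1$ norm at most $3d$. There are at most $2^{3d}\sum_{z\in\mathbb Z^d}2^{-\|z\|_1}=24^d$ such vectors. Hence some $48^d$ choices of $v$ agree in all three. Among them we can greedily select $2^d$ whose pairwise $\ell_1$ distances exceed $3d$.

Subtract one selected pair $(v,v')$ from all the selected pairs. We obtain $2^d$ integer pairs $(u,u')$ with entries in $[-Q,Q]$ and

$$\|Hu-u'\|_\infty<1/4,\qquad\|Hu'-u\|_\infty<1/4.$$

Encode each entry $a$ by the $2Q$ bits $sgn(a-\tau)$, where $\tau$ ranges over the half-integers in $(-Q,Q)$. Repeat each bit $g$ times, so that the neurons of this entry sum to $2ga$. Add $4Qdg$ constant neurons, joined to one another by weight 1.

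Give the neuron for $(u_j,\tau)$ the potential $2g\sqrt d\,((Hu')_j-\tau)$. This uses weights $\pm1$ from the neurons of $u'$, and weights of absolute value at most 1 from the constant neurons. Its margin is at least $g\sqrt d/2$. The neurons of $u'$ are treated in the same way. ∎

Let $1\le k\le cn$, and let $d$ be the largest power of two not exceeding $\min(c_1n^2/k^2,\,4\log n)$. We first choose $c_1$ small. We then choose $c$ small, which makes $n$ and $d$ as large as we need.

Apply the lemma with $g=\lfloor n/(16Qd)\rfloor$. The address net has at most $n/2$ neurons, and at least $n/8$ of them are constant. Its margins are at least $n/(64Q\sqrt d)>2k$. Distinct addresses are at distance at least $\delta n$, where $\delta=1/(16Q)$.

Put $q=\min(2^{d-1},\lfloor n/4\rfloor)$ and $t=\lfloor n/(4q)\rfloor$. Take two further sets of neurons $A$ and $B$, each made of $q$ *cells* of size $t$. Each set has size $a=qt\in[n/8,n/4]$. Leftover neurons copy the constant ones. Give each cell $I$ its own address $z^I$, and two patterns with this address, one for each $s=\pm1$:

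- If $I\subset A$, then $B$ has value $s$, $I$ has value $s$, and $A\setminus I$ has value $+1$.
- If $I\subset B$, then $A$ has value $s$, $I$ has value $-s$, and $B\setminus I$ has value $+1$.

Let $z$ be the state of the address neurons, and let $S_A,S_B$ be the sums over $A$ and $B$. Give the neurons of a cell $I\subset A$ the potential

$$dist(z,z^I)-4(a-S_A)+\delta S_B.$$

For $I\subset B$ use $dist(z,z^I)-4(a-S_B)-\delta S_A$. These are affine functions. The constant neurons supply their constant terms, and all weights are $O(1)$.

For $I\subset A$ there are three cases.

- At its own address the potential is within $8t$ of $\delta as$.
- At any other pattern where $I$ has value $+1$, it is at least $\delta n-8t-\delta a$.
- At the remaining patterns all of $A$ is $-1$, and it is at most $n/2-8a+\delta a$.

The same bounds hold for $B$, with $-s$ in place of $s$. Since we may assume $q\ge16/\delta$, all these margins are at least $\delta a/2$. For small $c$ it follows that $r(Y)\ge k$.

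Now suppose that a symmetric net has these patterns as strict fixed points, and that each attracts every state within distance $t$. Flip a cell $I\subset A$ in one of its two patterns $y$. Lemma 2.2 gives

$$s\sum_{i\in I}\Big(\theta_i+\sum_{j\notin I}w^i_jy_j\Big)>0.$$

Adding the inequalities for $s=\pm1$ shows that the total weight between $I$ and $B$ is positive. Hence the total weight between $A$ and $B$ is positive. The cells of $B$ show in the same way that it is negative, a contradiction.

So every symmetric net has radius at most $t-1$. If $q=\lfloor n/4\rfloor$, this is zero. Otherwise $d<\log n$, so that $d>c_1n^2/(2k^2)$, and $t\le n2^{-d}$. We have proved the converse of Theorem 4.1.

THEOREM 4.2. *There is $c>0$ such that, for $1\le k\le cn$, some $Y\subset\{\pm1\}^n$ has $r(Y)\ge k$ and $r_s(Y)\le n2^{-cn^2/k^2}$. The same upper bound holds for the multi-step radius of attraction of any symmetric net, with arbitrary diagonal and thresholds, that has the patterns as strict fixed points.*

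In particular, a direct radius above a large constant times $n/\sqrt{\log n}$ guarantees a symmetric radius of at least $\lfloor\sqrt n\rfloor$. At a small constant times $n/\sqrt{\log n}$, symmetric nets may be unable to correct even one error.

## 5 Neural Implementation.

The oracle of [4] lets each neuron find its own violated constraints, but the symmetric hybrid algorithm given there needs a central processor. The symmetric perceptron rule (see [6]) is local. Starting from $W=0$, it adds $y_iz_j$ to the shared weight $w^i_j=w^j_i$, for every $j$, whenever neuron $i$ errs on a corruption $z$ of $y$. By the next lemma, this rule can need $2^{\Omega(n)}$ updates even for a radius below the optimum.

LEMMA 5.1. *For infinitely many $n$ there is a set $Y$ with $r_s(Y)\ge2$ for which every symmetric integer matrix of radius at least 1 has an entry of magnitude $2^{\Omega(n)}$.*

*Proof.* We use blocks of 100 neurons. There are layers $A_0,\ldots,A_L$ of two blocks each, one constant block, and an address block for each neuron of $A_1\cup\cdots\cup A_L$. Thus $n=\Theta(L)$. Let $A_{L+1}=\emptyset$.

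For each $l\ge1$, each $i\in A_l$, each block $X$ of $A_{l-1}$ and each $s=\pm1$ there is a pattern. In it $i$ and $X$ have value $s$, and $A_{l+1}$ has value $-s$. All address blocks except that of $i$ are $-1$, and everything else is $+1$.

Put weight $4\cdot10^{-l}$ inside each block of $A_l$, including the diagonal, and weight $10^{-l}$ between $A_{l-1}$ and $A_l$. Join $i\in A_l$, for $l\geq 1$, to its address block and to the constant block by weight $-2.5\cdot10^{-l}$. Put weight $n$ inside the address and constant blocks, whose margins are then at least $99n$.

In units of $10^{-l}$, a neuron of $A_l$ has weights of magnitude at most 4. Its potential is within 28 of $100s$ when its address block is $+1$. Otherwise it is within 228 of 400 times its own value. Hence $r_s(Y)\ge2$.

Now take any symmetric matrix of radius at least 1. Apply Lemma 2.2 to a flip of $i$, and add the cases $s=\pm1$. The total weight between $i$ and $X$ must exceed that between $i$ and $A_{l+1}$. Let $\kappa_l$ be the total weight between $A_l$ and $A_{l+1}$. Summing over $i$ and $X$ gives $\kappa_{l-1}>2\kappa_l$. Since $\kappa_L=0$, integrality forces $\kappa_0\ge2^{L-1}$. ∎

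A local rule can avoid this difficulty by adapting the scale of each synapse. The one below is mirror descent with a logarithmic barrier [8], and is related to the rescaling method of Chubanov [5].

Write each shared weight $w^i_j=w^j_i$, for $i\ne j$, as the difference of two positive *conductances*. Write each diagonal weight as a single conductance. There are $n^2$ conductances $x_e$ in all. Let $\gamma=1/(2n)$.

0. Set every $x_e=1$.

1. Let any one neuron $i$ find $y\in Y$ and $z$ with $dist(y,z)\le k$ and $y_i(w^i\cdot z)\le0$. If no neuron can, stop.

2. Write $y_i(w^i\cdot z)=\sum_ea_ex_e$, where $e$ ranges over the conductances at $i$ and $a_e=\pm1$. Let $S$ be the sum of these conductances. Update each of them by
$$\frac1{x_e}\leftarrow\frac1{x_e}+\frac{\gamma(\gamma-a_e)}{8S},$$
and go to 1.

A neuron reads and changes only its own synapses, and $W$ is symmetric throughout.

THEOREM 5.1. *If $r_s(Y)\ge k+1$, the rule stops after $O(n^6\log n)$ updates, whatever choices are made in step 1. The resulting matrix is symmetric, has positive diagonal, and has radius of direct attraction at least $k$.*

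*Proof.* An update divides $x_e$ by $1+\delta_e$, where $\delta_e=\gamma(\gamma-a_e)x_e/(8S)$. We have $\sum_e|\delta_e|\le\gamma/4$, so the conductances stay positive. We also have $\sum_e\delta_e\ge\gamma^2/8$. Since $\ln(1+\delta_e)\ge\delta_e-\delta_e^2$, each update increases $\Psi=\sum_e\ln(1/x_e)$ by at least $\gamma^2/16$.

By Cramer's rule there is a symmetric integer matrix $V$ with non-negative diagonal, radius at least $k+1$, and entries bounded by $\Gamma=2^{O(n^2\log n)}$. For the $i,y,z$ of step 1, the terms $y_iv^i_jz_j$ have positive sum, so the largest exceeds $\|v^i\|_1/(2n)$. Flipping that $z_j$ leaves the sum positive. Hence $y_i(v^i\cdot z)>\|v^i\|_1/n$.

Represent $V$ by conductances, using positive and negative parts. Add $1/(4n)$ to each, and call the results $x^*_e$. Since $\|v^i\|_1\ge1$, summing over the conductances at $i$ gives

$$\sum_ea_ex^*_e\ge\frac{\|v^i\|_1}n-\frac1{4n}\ge\frac{\|v^i\|_1+1/2}{2n}\ge\gamma\sum_ex^*_e.$$

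Therefore the sum of $x^*_e/x_e$ over all conductances never increases. It starts at most $n^2(\Gamma+1)$, so $1/x_e\le4n^3(\Gamma+1)$ throughout. Thus $\Psi$ starts at 0 and never exceeds $O(n^4\log n)$, while it gains at least $1/(64n^2)$ per update. ∎

This gives the local symmetric loading sought in [4], by a different algorithm and with the loss of one unit of radius. We do not know whether a local rule can recover that unit in polynomial time. It also remains open whether the degree bound of Theorem 2.1 is nearly optimal for $k>n^{1/3}$.
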